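# The exact worst-case rate of Best Response flows with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mean-Field Best Response flow solves entropy-regularized convex-concave games at a rate that depends neither on the game nor on the regularization. It averages past best responses with exponential weights. We ask what the rate becomes when the players use other weights. For any two smooth memory kernels that are positive at the origin, we find the exact exponent of the worst-case Nikaidô-Isoda error. It is the largest $\lambda$ for which the kernels are subharmonic for two Lévy processes in duality with respect to $e^{\lambda t}dt$. We deduce that the exponential memory is the unique fastest one for a given revision frequency, and also for a given mean age. For log-concave revision clocks we obtain the exponent in closed form.

## 1. Introduction

Min-max problems over probability measures describe mixed equilibria of continuous games and several models of adversarial training. Among the dynamics proposed for their entropy-regularized versions, the *Mean-Field Best Response* (MF-BR) flow of Lascu, Majka and Szpruch [11] has an unusual guarantee. Its error decays like $e^{-\alpha t}$, where $\alpha$ is the learning rate, in every convex-concave game and however weak the regularization is.

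Along this flow, each strategy is an exponentially weighted average of past best responses. In this work we ask how much of the guarantee is due to those weights. Which rate is guaranteed by another memory, and can another memory do better?

### 1.1. Notation and setup

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^d$ be Borel sets carrying reference probability measures $\pi,\rho$ with positive densities. For a convex-concave $F$ and $\sigma>0$, consider
$$\min_\nu\max_\mu V^\sigma(\nu,\mu),\qquad V^\sigma(\nu,\mu)=F(\nu,\mu)+\frac{\sigma^2}{2}\big(\mathrm{D_{KL}}(\nu|\pi)-\mathrm{D_{KL}}(\mu|\rho)\big).$$
Performance is measured by the Nikaidô-Isoda error
$$\mathrm{NI}(\nu,\mu)=\sup_{\mu'}V^\sigma(\nu,\mu')-\inf_{\nu'}V^\sigma(\nu',\mu).$$

We index the players by $i\in\{1,2\}$ and always write $j=3-i$. Put $\beta=2/\sigma^2$, $(m_1,m_2)=(\pi,\rho)$ and $z=(z^1,z^2)=(\nu,\mu)$. The costs and the best responses are
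$$A^1(z)=\frac{\delta F}{\delta\nu}(z,\cdot),\qquad A^2(z)=-\frac{\delta F}{\delta\mu}(z,\cdot),\qquad R^i(z)\propto e^{-\beta A^i(z)}m_i .$$
Thus $R^1,R^2$ are the maps $\Psi_\sigma,\Phi_\sigma$ of [11]. We write $\langle g,\nu\rangle=\int g\,d\nu$ and use $\|\cdot\|$ for the total variation norm of a signed measure or of a pair of them. The mass of a positive measure $\Pi$ is $|\Pi|$, and $*$ is convolution on $\mathbb R$.

### 1.2. Mean-field best response dynamics with memory

A *memory* is a probability density on $[0,\infty)$, extended by zero to $\mathbb R$. Given memories $k_1,k_2$, we study
$$z^i_t=\int_0^\infty k_i(r)\,u^i_{t-r}\,dr,\qquad u^i_t=R^i(z_t),\qquad t\ge0. \tag{1}$$
The initial datum is the *past* $(u_s)_{s<0}$, a measurable family of pairs of probability densities. For $k_i(r)=\alpha e^{-\alpha r}$, this is the MF-BR flow $\dot z_t=\alpha(R(z_t)-z_t)$.

Other memories arise naturally. Suppose that the agents of a population adopt the current best response at the epochs of independent stationary renewal clocks. If the waiting time has density $w$, then $k(r)\propto\int_r^\infty w$, and $k(0)$ is the number of revisions per agent and unit time. The MF-BR flow corresponds to Poisson clocks.

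Our object is the worst-case error
$$W(t)=\sup\ \mathrm{NI}(z_t).$$
The supremum runs over all strategy sets, all reference measures, all $\sigma>0$, and all objectives and pasts satisfying Assumptions 1–3 below. It depends only on $k_1,k_2$. For the MF-BR flow, [11, Theorem 2.3] gives $W(t)=O(e^{-\alpha t})$.

#### 1.2.1. Sketch of the proof

The relative entropies $\mathrm{D_{KL}}(u^i_s|u^i_t)$ satisfy one linear inequality for each pair of times. To bound the error at time $T$, we integrate these inequalities against a measure on pairs of times up to $T$. The measure is built from the Wiener-Hopf factors of a Lévy generator, and the terms at $T$ cancel except for the one that controls the error.

If no suitable generator exists, a separation argument gives a slowly decaying travelling wave that satisfies all the inequalities strictly. We then construct a smooth game whose flow follows this wave.

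### 1.3. Our contribution

We characterize the $\lambda>0$ for which $W(t)=O(e^{-\lambda t})$, and thereby compute $\lim t^{-1}\log W(t)$ (Theorem 2.3). The two players may have different memories, which need not be convex or monotone. The upper bound holds at every time, with an explicit constant.

We then show that the exponential memory is the unique optimal one under either of two natural normalizations (Corollary 2.4). Finally, we evaluate the exponent for log-concave clocks (Corollary 2.5).

### 1.4. Related works

#### 1.4.1. Best response dynamics and revision clocks

Exponential convergence of unregularized best response dynamics is due to Harris [4] for matrix games and to Hofbauer and Sorin [5] for continuous convex-concave games. The entropic mean-field result is [11], and it was discretized in [9]. These results concern the exponential memory and its time changes.

Passivity methods give qualitative convergence for many dynamics in contractive population games [3, 14]. Non-Poisson clocks were studied by Kara, Martins and Arcak [6]. For Erlang clocks and impartial pairwise comparison protocols, they prove convergence in strictly contractive games when the revision rate exceeds a game-dependent threshold. We are not aware of an earlier determination of the worst-case rate for general memories.

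#### 1.4.2. Multipliers and worst-case analysis

Several of our tools have known antecedents. The functional $E$ in Section 3 is an entropic analogue of Levin's functional for Volterra equations [13]. Summing two-time inequalities against a positive kernel is the method of Zames and Falb [17], and exponentially weighted versions give sufficient conditions for rates [12].

Kharitenko and Scherer [8] used duality and interpolation to show that the discrete-time Zames-Falb stability test is exact when the dimension is free. Without that freedom it is not [7]. The same pairing of duality and interpolation underlies performance estimation [1, 15], and our lower bound follows this pattern. Our interpolating objective is in the spirit of Krauss's saddle functions [10]. Identity (8) is a form of Vigon's *équation amicale* [16].

## 2. Main results

Flat derivatives are understood as in [11].

**Assumption 1** (Convexity-concavity). For all $z=(\nu,\mu)$, $\nu'$ and $\mu'$,
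$$F(\nu',\mu)\ge F(z)+\langle A^1(z),\nu'-\nu\rangle,\qquad F(\nu,\mu')\le F(z)-\langle A^2(z),\mu'-\mu\rangle .$$

**Assumption 2** (Normalization). We have $\|A^i(z)\|_\infty\le1$ for all $z$, and $\beta^{-1}\mathrm{D_{KL}}(u^i_s|m_i)\le2$ for $s<0$.

**Assumption 3** (Regularity of the objective). There is $L_F<\infty$ such that $\|A^i(z)-A^i(z')\|_\infty\le L_F\|z-z'\|$ for all $z,z'$.

Assumption 2 fixes the common scale of $F$ and $\sigma^2$. Best responses satisfy its entropy bound automatically, since $R^i(z)\le e^{2\beta}m_i$. Assumption 3 follows from the boundedness of second flat derivatives assumed in [11]. None of our rates or prefactors depends on $L_F$.

**Assumption 4** (Regularity of the memories). Each $k_i$ belongs to $C_b^2([0,\infty))$, with $k_i(0)>0$ and $k_i',k_i''\in L^1(0,\infty)$.

These assumptions are in force throughout.

**Proposition 2.1** (Existence of the flow). *Equation (1) has a unique solution. The map $t\mapsto z_t$ is $C^1$ in total variation on $[0,\infty)$, and*
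$$\dot z^i_t=\int_0^\infty k_i'(r)\,(u^i_{t-r}-u^i_t)\,dr. \tag{2}$$

**Definition 2.2** (Admissible exponents). Let $\lambda>0$. A *$\lambda$-dual pair* consists of two operators
$$\mathcal L_ig(t)=g''(t)+b_ig'(t)-\theta_ig(t)+\int g(t+s)\,\Pi_i(ds),\qquad i=1,2.$$
Here the $\Pi_i$ are finite positive measures on $\mathbb R\setminus\{0\}$, we require $\theta_i\ge|\Pi_i|$, and
$$\int h\,d\Pi_2=\int h(-s)e^{-\lambda s}\,\Pi_1(ds)\ \text{ for all }h\ge0,\qquad b_1=\lambda-\kappa,\quad b_2=\lambda+\kappa,\quad \kappa=\frac{\theta_1-\theta_2}{\lambda}. \tag{3}$$
We call $\lambda$ *admissible* if some $\lambda$-dual pair satisfies
$$\mathcal L_1k_1\ge0\quad\text{and}\quad\mathcal L_2k_2\ge0\qquad\text{a.e. on }(0,\infty).$$

Each $\mathcal L_i$ generates a Brownian motion with drift, jumps and killing. Condition (3) says that the two generators are formally adjoint in $L^2(e^{\lambda t}dt)$. For fixed $\lambda$, admissibility is a linear feasibility problem in $(\theta_1,\theta_2,\Pi_1)$ that involves no game.

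**Theorem 2.3** (Exact worst-case rate). *Let $\lambda>0$.*

*(i) If $\lambda$ is admissible, then every solution of (1) satisfies, for all $t\ge0$,*
$$\mathrm{NI}(z_t)\le\frac{\sigma^2}{2}\sum_{i}\mathrm{D_{KL}}\big(z^i_t|R^i(z_t)\big)\le\frac4\lambda\Big(\|k_1'\|_{L^1}+\|k_2'\|_{L^1}+|\kappa|+\frac{|\Pi_1|+|\Pi_2|}{\lambda}\Big)e^{-\lambda t}.$$

*(ii) If $\lambda$ is not admissible, there are $\lambda'\in(0,\lambda)$ and $c_0>0$ such that $W(t)\ge c_0e^{-\lambda't}$ for all $t\ge1$.*

*Consequently, the admissible exponents form an interval $(0,\lambda^*]$ with $0\le\lambda^*<\infty$, and*
$$\lim_{t\to\infty}\frac1t\log W(t)=-\lambda^*.$$

The games used in (ii) are played on a compact interval. Their objectives are smooth functions of finitely many integrals of smooth functions, so they satisfy Assumptions 1–3 of [11]. They depend on $t$, and an individual game may converge faster. In particular, $\lambda^*=0$ means that no exponential bound holds uniformly over games and regularizations.

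**Corollary 2.4** (Optimality of the MF-BR flow). *Let $\tau_i=\int_0^\infty rk_i(r)\,dr$ be the mean age of the memory $k_i$. If $\lambda^*>0$, then for $i=1,2$,*
$$k_i(r)\le k_i(0)e^{-\lambda^*r},\qquad\lambda^*\le k_i(0),\qquad\lambda^*\le1/\tau_i .$$
*Equality in either of the last two bounds forces $k_i(r)=\lambda^*e^{-\lambda^*r}$. For exponential memories with rates $\alpha_1,\alpha_2$, we have $\lambda^*=\min(\alpha_1,\alpha_2)$.*

Thus, if both populations revise with frequency $\alpha$, the exponent $\alpha$ is reached only when both use Poisson clocks. Even a memory that forgets completely in finite time is strictly slower.

**Corollary 2.5** (Explicit rate for log-concave clocks). *Suppose that each $w_i=-k_i'$ is nonnegative and log-concave, with $w_i(0)>0$. Put $r_i=-w_i'(0)/w_i(0)$ and $h_i=w_i(0)/k_i(0)$, and label the players so that $r_1\le r_2$. Then*
$$\lambda^*=\Big(h_1+\frac{r_2}{2}-\sqrt{h_1(h_1-r_1)+\frac{r_2^2}{4}}\ \Big)_+ .$$
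*In particular, $\lambda^*>0$ if and only if $r_1+r_2>0$. If $k_1=k_2$, then $\lambda^*=(r_1)_+$.*

For example, the common memory $(n+1)(1-r)_+^n$ with $n\ge3$ has $\lambda^*=n-1$. A clock with density proportional to $(r+\frac12)e^{-r}$ has exponent zero against itself. Against an MF-BR opponent with learning rate $\alpha$, its exponent is positive exactly when $\alpha>1$.

**Remark 2.6** (Any latency destroys the rate). If $k_1'(0)=0$ and $k_1''(0)<0$, then $\lambda^*=0$ whatever $k_2$ is, by (17) below. This covers a waiting time that is the sum of two independent exponential times with means $1/\alpha$ and $\varepsilon$. The conclusion holds for every $\varepsilon>0$, although $k_1\to\alpha e^{-\alpha r}$ uniformly as $\varepsilon\to0$.

**Remark 2.7** (Jumps are needed). Take a nonzero $0\le\zeta\in C_c^\infty(0,1)$ with $|\zeta|+|\zeta'|+|\zeta''|\le1/(4e)$. Let
$$k_1=k_2\propto e^{-r}+e^{-L/2}\zeta(r-L),\qquad\lambda=\theta_i=\tfrac12,\qquad\Pi_i=\tfrac14\big(\delta_L+e^{-L/2}\delta_{-L}\big).$$
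On $[L,L+1]$, the two summands of the unnormalized memory contribute at least $e^{-L/2}/(4e)$ and $-e^{-L/2}/(4e)$ to $\mathcal L_ik_i$. Elsewhere both contributions are nonnegative. Hence $\lambda^*\ge1/2$. For large $L$ this memory is not monotone, whereas Lemma 3.2 shows that pairs without jumps allow only nonincreasing memories.

**Remark 2.8** (Weighted fictitious play). Put $\hat z_\tau=z_{\log\tau}$ and $\hat u_\tau=u_{\log\tau}$. Then (1) becomes $\hat z^i_\tau=\tau^{-1}\int_0^\tau\psi_i(s/\tau)\hat u^i_s\,ds$, where $\psi_i(x)=k_i(-\log x)/x$. By Theorem 2.3, this weighted fictitious play has worst-case error $\tau^{-\lambda^*+o(1)}$.

## 3. Proof of Theorem 2.3, Corollary 2.4 and Corollary 2.5

We first state three auxiliary results, which are proved in Appendix A.

Fix a solution of (1). For $t\ge0$ and $s\in\mathbb R$, set
$$\Delta_i(t,s)=\beta^{-1}\mathrm{D_{KL}}(u^i_s|u^i_t),\qquad\Gamma_i(t,s)=\int_0^\infty k_i(r)\Delta_i(t,s-r)\,dr,\qquad\gamma_i(t)=\Gamma_i(t,t),$$
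$$E_i(t)=-\int_0^\infty k_i'(r)\Delta_i(t,t-r)\,dr,\qquad J_i(t)=\int_0^\infty k_i''(r)\Delta_i(t,t-r)\,dr,\qquad E=E_1+E_2.$$
By [11, Lemma 3.4] and the convexity of relative entropy,
$$\mathrm{NI}(z_t)\le\beta^{-1}\sum_i\mathrm{D_{KL}}(z^i_t|u^i_t)\le\gamma_1(t)+\gamma_2(t). \tag{4}$$

**Lemma 3.1** (Two-time inequalities). *We have $0\le\Delta_i\le4$, and $E$ is Lipschitz. There is a $C^1$ function $Y$ on $[0,\infty)$ such that $a_1=\gamma_1-Y$ and $a_2=\gamma_2+Y$ are nonnegative, and*
$$\Gamma_1(t,s)+\Gamma_2(s,t)\le a_1(t)+a_2(s)\qquad(s,t\ge0), \tag{5}$$
$$Y'=E_2-E_1,\qquad E'\le-J_1-J_2\quad\text{a.e.} \tag{6}$$

**Lemma 3.2** (Factorization). *Let $(\mathcal L_1,\mathcal L_2)$ witness that $\lambda$ is admissible. There are constants $c_i$ and functions $n_i\ge0$, vanishing on $(-\infty,0)$, with the following properties. The functions $\tilde n_i(s)=e^{\lambda s}n_i(s)$ are integrable, right-continuous and of bounded variation. They vanish if $\Pi_1=0$. Moreover,*
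$$c_2-c_1=\kappa,\qquad\int\tilde n_i\le c_i-\lambda, \tag{7}$$
$$\Pi_i(ds)=-d\tilde n_j(s)+\Big(c_i\tilde n_j(s)-\int_0^\infty\tilde n_j(s+r)n_i(r)\,dr\Big)ds\quad\text{on }(0,\infty). \tag{8}$$
*Finally, with $D_ig=g'+c_ig-n_i*g$,*
$$D_ik_i\le0\quad\text{on }(0,\infty). \tag{9}$$

For $\varphi_1,\varphi_2\in C_c^\infty(\mathbb R)$, put $d_i=k_i*\varphi_i$ and $v=(d_2'(0)-d_1'(0))/\lambda$. Writing $[s]=\min(|s|,1)$, define
$$S_\lambda(s)=d_1(0)-d_1(s)+e^{-\lambda s}\big(d_2(0)-d_2(-s)\big)+v(e^{-\lambda s}-1),\qquad\omega_\lambda(s)=[s]^2(1+e^{-\lambda s}).$$
Note that $S_\lambda(0)=S_\lambda'(0)=0$.

**Lemma 3.3** (Separation). *If $\lambda>0$ is not admissible, there are $\lambda'\in(0,\lambda)$, $\varepsilon>0$ and $\varphi_1,\varphi_2\in C_c^\infty(\mathbb R)$ such that $S_{\lambda'}\ge2\varepsilon\omega_{\lambda'}$ on $\mathbb R$. Each $\varphi_i$ satisfies $|\varphi_i|\le1/2$ and attains its minimum only at $0$.*

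**Proof of Theorem 2.3.** Steps 1 and 2 prove (i), Steps 3 to 5 prove (ii), and Step 6 concludes.

*Step 1: A measure on pairs of times.* Let $\lambda$ be admissible and fix $T\ge0$. For $t<T$, define a positive measure $P_i(t,\cdot)$ on $(-\infty,T]$ by
$$P_i(t,g)=\int_{s\le T-t}g(t+s)\,\Pi_i(ds)+\tilde n_j(T-t)g(T)+\int_T^\infty\tilde n_j(r-t)\int_{-\infty}^Tn_i(r-s)g(s)\,ds\,dr .$$
Let $g$ be bounded and Lipschitz on $\mathbb R$. Integrate $g(t+s)$ against (8) over $s>T-t$, and integrate by parts in the term $d\tilde n_j$. This gives
$$P_i(t,g)=\int g(t+s)\,\Pi_i(ds)-\int_T^\infty\tilde n_j(r-t)\,D_ig(r)\,dr. \tag{10}$$
Since $D_i1\ge0$ by (7), we have $P_i(t,1)\le|\Pi_i|\le\theta_i$.

On $(-\infty,T]^2$, define
$$Q_i(dt,ds)=e^{\lambda t}dt\,P_i(t,ds)+e^{\lambda T}\delta_T(dt)\,n_i(T-s)\,ds .$$
Then $Q_2$ is the image of $Q_1$ under $(t,s)\mapsto(s,t)$. For the part coming from $\Pi_i$, this is (3). The remaining part is
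$$e^{\lambda T}\big(n_j(T-t)\,dt\,\delta_T(ds)+\delta_T(dt)\,n_i(T-s)\,ds\big)+\Big(\int_T^\infty e^{\lambda r}n_j(r-t)n_i(r-s)\,dr\Big)dt\,ds,$$
for which it is evident. In particular, $Q_i(\{s<0\})=Q_j(\{t<0\})\le|\Pi_j|/\lambda$.

Integrate (5) against $Q_1$ over $[0,T]^2$, and add the region $s<0$, where $\Gamma_i-a_i\le4$. We obtain
$$\sum_i\iint_{[0,T]\times(-\infty,T]}\big(\Gamma_i(t,s)-a_i(t)\big)\,Q_i(dt,ds)\le\frac{4(|\Pi_1|+|\Pi_2|)}{\lambda}. \tag{11}$$

*Step 2: The upper bound.* Fix $t\in[0,T)$ and let $g(s)=\int_{-\infty}^Tk_i(s-r)\Delta_i(t,r)\,dr$. This function is bounded and Lipschitz, and it equals $\Gamma_i(t,\cdot)$ on $(-\infty,T]$. By (9), $D_ig\le0$ on $(T,\infty)$. Hence (10), $\Delta_i\ge0$ and $\mathcal L_ik_i\ge0$ give
$$P_i(t,g)\ge\int_0^\infty\Delta_i(t,t-r)\int k_i(r+s)\,\Pi_i(ds)\,dr\ge\theta_i\gamma_i(t)+b_iE_i(t)-J_i(t).$$
Subtract $a_i(t)P_i(t,1)\le\theta_ia_i(t)$ and sum over $i$. By (3) and (6), for a.e. $t$,
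$$\sum_iP_i\big(t,\Gamma_i(t,\cdot)-a_i(t)\big)\ge\lambda\kappa Y+\lambda E+\kappa(E_2-E_1)-J_1-J_2\ge e^{-\lambda t}\frac{d}{dt}\big(e^{\lambda t}(E+\kappa Y)\big).$$

At $t=T$, (9) and (7) give
$$\int_0^\infty n_i(s)\big(\Gamma_i(T,T-s)-a_i(T)\big)ds\ge-E_i(T)+c_i\gamma_i(T)-(c_i-\lambda)a_i(T).$$
The right-hand sides add up to $-(E+\kappa Y)(T)+\lambda(\gamma_1+\gamma_2)(T)$.

Insert both estimates into (11). The terms $e^{\lambda T}(E+\kappa Y)(T)$ cancel, leaving
$$\lambda e^{\lambda T}(\gamma_1+\gamma_2)(T)\le(E+\kappa Y)(0)+\frac{4(|\Pi_1|+|\Pi_2|)}{\lambda}.$$
Since $|E_i|\le4\|k_i'\|_{L^1}$ and $|Y|\le4$, part (i) follows from (4).

*Step 3: A prescribed trajectory.* Suppose now that $\lambda$ is not admissible, and apply Lemma 3.3. In Steps 3 to 5 we write $\lambda$ for the smaller exponent $\lambda'$.

Choose $M\ge1$ with $\operatorname{supp}\varphi_i\subset[-M,M]$, and fix $T\ge1$. Take $\mathcal X=\mathcal Y=[-M,T+M]$ with uniform reference measures. For $\beta\ge1$ and $t\in[0,T]$, set
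$$g^i_t(x)=e^{-\lambda t}\varphi_i(x-t),\qquad u^i_t\propto e^{-\beta g^i_t}.$$
For $s\le T$ put $\bar s=\max(s,-M)$. For $s<0$, let $u^i_s$ be uniform on $[\bar s,\bar s+1/\beta]$. Because the $g^i_t$ are uniformly Lipschitz, all these measures have density at most $C_T\beta$ with respect to $m_i$. The past therefore satisfies Assumption 2 for large $\beta$.

For $s,t\in[0,T]$, define $z^i=k_i*u^i$ and
$$f_t=\int_0^t\big(\langle g^1_r,\dot z^1_r\rangle-\langle g^2_r,\dot z^2_r\rangle\big)dr,$$
$$\begin{aligned}\Sigma(t,s)&=f_s-f_t-\langle g^1_t,z^1_s-z^1_t\rangle-\langle g^2_s,z^2_t-z^2_s\rangle\\&=\int_t^s\big(\langle g^1_r-g^1_t,\dot z^1_r\rangle-\langle g^2_r-g^2_s,\dot z^2_r\rangle\big)dr.\end{aligned} \tag{12}$$

As $\beta\to\infty$, we have $u^i_s\to\delta_{\bar s}$ in the dual Lipschitz norm, uniformly in $s\le T$. Formula (2) holds for this $z$ as well, so $z$ and $\dot z$ converge uniformly in the same norm. In the limit,
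$$\langle g^i_t,z^i_s\rangle=e^{-\lambda t}d_i(s-t),\qquad f_t=v(e^{-\lambda t}-1),\qquad\Sigma(t,s)=e^{-\lambda t}S_\lambda(s-t).$$
Since $\|g^i_r-g^i_t\|_{C^1}\le C|r-t|$, the second line of (12) shows that $\Sigma$ differs from its limit by $o(1)|t-s|^2$, uniformly on $[0,T]^2$. Hence, for all large $\beta$,
$$\Sigma(t,s)\ge\varepsilon(e^{-\lambda t}+e^{-\lambda s})[t-s]^2,\qquad\|g^i_t-g^i_s\|_\infty\le L(e^{-\lambda t}+e^{-\lambda s})[t-s]. \tag{13}$$
The second bound follows directly from the definition of $g^i_t$. The constants $\varepsilon$ and $L$ do not depend on $T$ or $\beta$.

*Step 4: A game that follows the trajectory.* Fix such a $\beta$. For $s,t\in[0,T]$, consider the affine functions
$$\ell_{t,s}(\nu,\mu)=f_t+\langle g^1_t,\nu-z^1_t\rangle-\langle g^2_s,\mu-z^2_t\rangle+\tfrac12\Sigma(t,s).$$
By (12),
$$\ell_{t,r}(z_r)=f_r-\tfrac12\Sigma(t,r),\qquad\ell_{r,s}(z_r)=f_r+\tfrac12\Sigma(r,s). \tag{14}$$

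Let $\mathbb T$ be a finite $\eta$-net of $[0,T]$ containing $T$. For $x,y\in\mathbb R^{\mathbb T}$, let $\mathrm{val}(x,y)$ be the mixed value of the matrix game with entries $x_t+y_s+\ell_{t,s}(0,0)$, in which $t$ maximizes and $s$ minimizes. An optimal strategy of the maximizer is a subgradient of $\mathrm{val}$ in $x$. An optimal strategy of the minimizer is a supergradient in $y$. So $\mathrm{val}$ is Lipschitz and convex-concave, and its gradient is almost everywhere a pair of optimal strategies.

Let $\mathrm{val}_\eta$ be its convolution with a smooth probability density supported in the sup-norm ball of radius $\eta$. Define
$$F(\nu,\mu)=\mathrm{val}_\eta\big((\langle g^1_t,\nu\rangle)_{t\in\mathbb T},\,(-\langle g^2_s,\mu\rangle)_{s\in\mathbb T}\big).$$
At any pair $\xi$ of strategies, $A^i(\xi)=\int g^i_t\,\Lambda_i(dt)$ up to an additive constant, where $(\Lambda_1,\Lambda_2)=\nabla\mathrm{val}_\eta$ is a pair of probability vectors. Since $|g^i_t|\le1/2$ and $\mathrm{val}_\eta$ is smooth and convex-concave, Assumptions 1–3 hold.

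For the rest of this step, $C$ may depend on $T$ and $\beta$ but not on $\eta$. The pair $(\Lambda_1,\Lambda_2)$ is an average of optimal pairs for matrices within $2\eta$ of $(\ell_{t,s}(\xi))$. Also, $\ell$ is Lipschitz in $(t,s)$. Therefore, for every $r\in[0,T]$,
$$\int\ell_{r,s}(\xi)\,\Lambda_2(ds)\le\int\ell_{t,r}(\xi)\,\Lambda_1(dt)+C\eta .$$
By (14), this reads
$$\tfrac12\int\Sigma(t,r)\,\Lambda_1(dt)+\tfrac12\int\Sigma(r,s)\,\Lambda_2(ds)\le\sum_i\int\langle g^i_t-g^i_r,\xi^i-z^i_r\rangle\,\Lambda_i(dt)+C\eta .$$
Put $m^2=\sum_i\int|t-r|^2\Lambda_i(dt)$. Then (13) gives $m^2\le C(m\|\xi-z_r\|+\eta)$, so $m\le C(\|\xi-z_r\|+\sqrt\eta)$. A Gibbs measure depends on its potential in a Lipschitz way, so
$$\|R(\xi)-u_r\|\le C\big(\|\xi-z_r\|+\sqrt\eta\big).$$

Let $\hat z$ solve (1) for this game, with the past chosen in Step 3. The memories are bounded, so Gronwall's inequality yields
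$$\sup_{t\le T}\|\hat z_t-z_t\|\le C\sqrt\eta. \tag{15}$$

*Step 5: The error at time $T$.* Let $0<\vartheta\le\min(1,\varepsilon/(4L))$ and $(\nu',\mu')=z_T+\vartheta(u_T-z_T)$. By (14) and (13), for $s\in[0,T]$,
$$\ell_{T,s}(z^1_T,\mu')\ge f_T+\vartheta\langle g^2_T,z^2_T-u^2_T\rangle+(e^{-\lambda T}+e^{-\lambda s})\Big(\frac\varepsilon2[T-s]^2-2L\vartheta[T-s]\Big).$$
The last term is nonnegative if $T-s\ge1$. Otherwise it is at least $-C_0\vartheta^2e^{-\lambda T}$, where $C_0=2L^2(1+e^\lambda)/\varepsilon$. Playing the row $T$ in the matrix game thus gives
$$F(z^1_T,\mu')\ge f_T+\vartheta\langle g^2_T,z^2_T-u^2_T\rangle-C_0\vartheta^2e^{-\lambda T}-2\eta .$$
Playing the column $T$ gives, in the same way,
$$F(\nu',z^2_T)\le f_T-\vartheta\langle g^1_T,z^1_T-u^1_T\rangle+C_0\vartheta^2e^{-\lambda T}+2\eta .$$

Relative entropy is nonnegative, and $\nu',\mu'$ have densities at most $C_T\beta$. Hence
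$$W(T)\ge\mathrm{NI}(\hat z_T)\ge F(\hat z^1_T,\mu')-F(\nu',\hat z^2_T)-2\beta^{-1}\log(C_T\beta).$$
Let $\eta\to0$, using (15) and the fact that $F$ is $1$-Lipschitz. Then let $\beta\to\infty$. We obtain
$$W(T)\ge(\vartheta p-2C_0\vartheta^2)e^{-\lambda T},\qquad p=\sum_i\big(d_i(0)-\varphi_i(0)\big).$$
Here $p>0$, because $0$ is the only minimizer of $\varphi_i$. A sufficiently small $\vartheta$, independent of $T$, proves (ii).

*Step 6: Conclusion.* By (i) and (ii), $\lambda$ is admissible if and only if $W(t)=O(e^{-\lambda t})$. The admissible exponents therefore form an initial interval of $(0,\infty)$, and by (ii) its complement is open.

To see that it is bounded, let $\lambda$ be admissible. Put $q(t)=e^{\lambda t}k_i(t)$ and $\bar q(t)=\max_{[0,t]}q$. By (9) and (7),
$$q'\le\tilde n_i*q-(c_i-\lambda)q\le(c_i-\lambda)(\bar q-q).$$
So $q'\le0$ wherever $q=\bar q$, and the locally Lipschitz function $\bar q$ is constant. Thus
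$$k_i(t)\le k_i(0)e^{-\lambda t}, \tag{16}$$
and integration gives $\lambda\le k_i(0)$. The formula for the limit now follows from (i) and (ii), together with the bound $W\le8$ from (4) when $\lambda^*=0$. $\square$

**Proof of Corollary 2.4.** Take $\lambda=\lambda^*$ and drop the index $i$. The first two bounds, and the equality case of the second, follow from (16).

For the third, integrate (9) against the subadditive function $\min(t,N)$ and let $N\to\infty$. This gives
$$\Big(c-\int n\Big)\tau+\int_0^\infty t\,|Dk(t)|\,dt\le1+\int sn(s)\,ds .$$
On the other hand, (7) gives
$$c-\int n\ge\lambda+\int(e^{\lambda s}-1)n(s)\,ds\ge\lambda\Big(1+\int sn(s)\,ds\Big).$$
Hence $\lambda\tau\le1$. Equality forces $n=0$, $c=\lambda$ and $Dk=0$, so that $k'=-\lambda k$.

For exponential memories, $\lambda=\min(\alpha_1,\alpha_2)$ is admissible with $\mathcal L_ig=g''+\lambda g'$. It is maximal because $k_i(0)=\alpha_i$. $\square$

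**Proof of Corollary 2.5.** We begin with a necessary condition valid for all memories. If $\lambda$ is admissible, then (16) and (3) give
$$\int_{s>0}k_i(s)\,\Pi_i(ds)\le k_i(0)\int_{s>0}e^{-\lambda s}\,\Pi_i(ds)\le k_i(0)\min(\theta_1,\theta_2).$$
Letting $t\downarrow0$ in $\mathcal L_ik_i(t)\ge0$, we obtain
$$k_i''(0)+b_ik_i'(0)-(\theta_i-\theta_j)_+\,k_i(0)\ge0. \tag{17}$$

Now assume log-concavity. Then $w_1(t)\le w_1(0)e^{-r_1t}$, which implies $r_1\le h_1$. Consider
$$P(\lambda)=(r_2-\lambda)(h_1-\lambda)-h_1(\lambda-r_1).$$
This quadratic is decreasing up to $\min(h_1,r_2)$. It is nonnegative at $r_1$ and nonpositive at $\min(h_1,r_2)$, so its smaller root $\lambda_-$ lies between these two points. The claim is that $\lambda^*=(\lambda_-)_+$.

If $\lambda$ is admissible, (17) implies
$$\lambda-r_1\le\kappa-\lambda\kappa_+/h_1,\qquad\kappa\le r_2-\lambda .$$
If $\kappa\le0$, then $\lambda\le r_1\le\lambda_-$. If $\kappa>0$, the first inequality and $r_1\le h_1$ force $\lambda\le h_1$. The second then gives $\lambda\le r_2$ and $P(\lambda)\ge0$. So again $\lambda\le\lambda_-$.

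Conversely, let $0<\lambda\le\lambda_-$. Take $\Pi_i=0$, $\theta_1=\lambda(r_2-\lambda)$ and $\theta_2=0$. On the interval where $w_i>0$,
$$\frac{\mathcal L_ik_i}{w_i}=-\frac{w_i'}{w_i}-b_i-\theta_i\frac{k_i}{w_i}.$$
This function is nondecreasing, since log-concavity makes both $w_i'/w_i$ and $k_i(t)/w_i(t)=\int_0^\infty w_i(t+s)/w_i(t)\,ds$ nonincreasing. Its value at $0$ is $P(\lambda)/h_1\ge0$ for $i=1$, and $0$ for $i=2$. Beyond that interval $k_i$ vanishes. Hence $\lambda$ is admissible. $\square$

## Appendix A. Technical results and proofs

### A.1. Auxiliary results

**Proof of Lemma 3.1.** *Step 1: The inequality (5).* Write $A^i_t=A^i(z_t)$ and $H_i(s)=\beta^{-1}\mathrm{D_{KL}}(u^i_s|m_i)\in[0,2]$. Since $u^i_t$ is a Gibbs measure for $t\ge0$,
$$\Delta_i(t,s)=\langle A^i_t,u^i_s-u^i_t\rangle+H_i(s)-H_i(t). \tag{18}$$
Hence $0\le\Delta_i\le4$, and
$$\Gamma_i(t,s)-\gamma_i(t)=\langle A^i_t,z^i_s-z^i_t\rangle+(k_i*H_i)(s)-(k_i*H_i)(t).$$

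Bounding $F(z^1_s,z^2_t)$ from both sides by Assumption 1, we find
$$\Sigma(t,s):=F(z_s)-F(z_t)-\langle A^1_t,z^1_s-z^1_t\rangle-\langle A^2_s,z^2_t-z^2_s\rangle\ge0.$$
Set $Y(t)=F(z_t)+(k_1*H_1)(t)-(k_2*H_2)(t)-y_0$, with a constant $y_0$. Then
$$\Sigma(t,s)=Y(s)-Y(t)-\big(\Gamma_1(t,s)-\gamma_1(t)\big)-\big(\Gamma_2(s,t)-\gamma_2(s)\big), \tag{19}$$
which proves (5). Since $\Gamma_i\ge0$, we also have $\sup_t(Y-\gamma_1)\le\inf_s(Y+\gamma_2)$. We can therefore choose $y_0$ so that $a_1,a_2\ge0$.

*Step 2: The relations (6).* By (2) and Assumption 3, the maps $z_t$, $A^i_t$ and $u_t$ are Lipschitz on $[0,\infty)$. For $s,t\ge0$,
$$\Sigma(t,s)+\Sigma(s,t)=\sum_i\langle A^i_s-A^i_t,z^i_s-z^i_t\rangle, \tag{20}$$
and $\Delta_i(t,s)+\Delta_i(s,t)=\langle A^i_t-A^i_s,u^i_s-u^i_t\rangle$. So both $\Sigma$ and $\Delta_i$ are $O(|t-s|^2)$ there.

The derivative
$$\partial_s\Gamma_i(t,s)=k_i(0)\Delta_i(t,s)+\int_0^\infty k_i'(r)\Delta_i(t,s-r)\,dr$$
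is continuous on $[0,\infty)^2$ and equals $-E_i$ on the diagonal. Dividing (19) by $s-t$ and letting $s\to t$ gives $Y'=E_2-E_1$.

Next, (18) yields
$$\Delta_i(t+h,s)-\Delta_i(t,s)=\langle A^i_{t+h}-A^i_t,u^i_s-u^i_t\rangle+\Delta_i(t+h,t).$$
Insert this into $E_i(t)=-\int_{-\infty}^tk_i'(t-s)\Delta_i(t,s)\,ds$, and use $k_i''\in L^1$ and (2). We find that $E_i$ is Lipschitz and that, as $h\downarrow0$,
$$E_i(t+h)-E_i(t)=-hJ_i(t)-\langle A^i_{t+h}-A^i_t,\dot z^i_t\rangle+o(h).$$
Replacing $\dot z^i_t$ by $(z^i_{t+h}-z^i_t)/h$ costs $o(h)$. The sum over $i$ of the resulting pairings is nonnegative by (20). Hence $E'\le-J_1-J_2$ a.e. $\square$

**Proof of Lemma 3.2.** We use the Wiener-Hopf factorization for random walks [2, Sections XII.3 and XVIII.3]. Let $G\ge0$ be a function on $\mathbb R$ with $\int G\le1$. Consider the walk with step density $G$, killed with probability $1-\int G$ at each step. Let $G_+$ and $G_-$ be the possibly defective densities of its first positive and first negative values. Then
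$$\delta_0-G=(\delta_0-G_-)*(\delta_0-G_+). \tag{21}$$
Writing $G_\pm$ as sums over paths shows that multiplying $G$ by $e^{\lambda s}$ multiplies $G_\pm$ by $e^{\lambda s}$.

*Step 1: Construction of the factors.* Let $\dagger$ denote the formal adjoint in $L^2(e^{\lambda t}dt)$, so that
$$D_j^\dagger g=-g'+(c_j-\lambda)g-\int_0^\infty\tilde n_j(s)\,g(\cdot+s)\,ds .$$
We construct $D_1,D_2$ such that
$$-\mathcal L_i=D_j^\dagger D_i . \tag{22}$$

The polynomial $\xi^2+b_1\xi-\theta_1$ takes the values $-\theta_1$ at $0$ and $-\theta_2$ at $-\lambda$. It therefore equals $(\xi+x)(\xi-y)$, with $x\ge\lambda$ and $y\ge0$. If $\Pi_1=0$, take $n_i=0$, $c_1=x$ and $c_2=y+\lambda$.

Otherwise $\theta_1,\theta_2>0$, so $x>\lambda$ and $y>0$. Let $\check\Pi_1$ be the reflection of $\Pi_1$, and put
$$e_+(s)=e^{-xs}1_{s>0},\qquad e_-(s)=e^{ys}1_{s<0},\qquad G=e_+*e_-*\check\Pi_1 .$$
Then $-\mathcal L_1=(y-\partial)(\partial+x)(1-G\,*)$, and
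$$\int G=\frac{|\Pi_1|}{\theta_1}\le1,\qquad\int e^{\lambda s}G=\frac{|\Pi_2|}{\theta_2}\le1 .$$
Hence $\int e^{\lambda s}G_+\le1$. Also $\int e^{\lambda s}G_-<1$, since $G_-$ has mass at most one and lives on $(-\infty,0)$.

The measure $U=\sum_{l\ge0}G_-^{*l}$ thus satisfies $\int e^{\lambda s}\,U(ds)<\infty$. Convolving (21) with $U$ gives
$$G_+=U*G=e_+*N\quad\text{on }(0,\infty),\qquad N=e_-*\check\Pi_1*U\ge0 .$$
The function $e^{\lambda s}N$ is the convolution of $e^{\lambda s}e_-$ with a finite measure. So it is integrable, right-continuous and of bounded variation. With $n_1=N1_{[0,\infty)}$ and $c_1=x-(e_+*N)(0)$, we get
$$D_1=(\partial+x)(1-G_+*).$$
Applying this operator to $e^{-\lambda t}$ gives
$$c_1-\lambda-\int\tilde n_1=(x-\lambda)\Big(1-\int e^{\lambda s}G_+\Big)\ge0 .$$

Exchanging the players replaces $x$, $y$, $G(s)$ and $G_+(s)$ by $y+\lambda$, $x-\lambda$, $e^{-\lambda s}G(-s)$ and $e^{-\lambda s}G_-(-s)$. The same construction then yields $D_2$, with the same bound on $\int\tilde n_2$, and $D_2^\dagger=(y-\partial)(1-G_-*)$. Now (21) proves (22) for $i=1$, and the case $i=2$ is symmetric.

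*Step 2: Consequences.* Expand (22), using
$$-\int_0^\infty\tilde n_j(s)g'(t+s)\,ds=\tilde n_j(0)g(t)+\int_{(0,\infty)}g(t+s)\,d\tilde n_j(s)$$
and the analogous formula for $(n_i*g)'$. The coefficient of $g'(t)$ gives $b_1=\lambda+c_1-c_2$, which completes (7). The terms involving $g(t+s)$ with $s>0$ give (8).

Finally, let $f=k_i'+c_ik_i-n_i*k_i$ on $[0,\infty)$. This function is Lipschitz and tends to $0$ at infinity. The operator $D_j^\dagger$ involves no values to the left of the current point. So (22), applied to $k_i$ in the sense of distributions, gives $D_j^\dagger f=-\mathcal L_ik_i\le0$ a.e. on $(0,\infty)$.

Suppose that $f$ has a positive maximum $\bar f$, attained at $t_0$. By (7), $(\bar f-f)'\le(c_j-\lambda)(\bar f-f)$ a.e. Gronwall's inequality then gives $f=\bar f$ on $[t_0,\infty)$, a contradiction. This proves (9). $\square$

**Proof of Lemma 3.3.** *Step 1: A separating measure.* The ratio $S_\lambda/\omega_\lambda$ extends continuously to $[-\infty,\infty]$. Its values at $0$, $+\infty$ and $-\infty$ are $S_\lambda''(0)/4$, $d_1(0)-v$ and $d_2(0)+v$. As $\varphi_1,\varphi_2$ range over the nonnegative functions in $C_c^\infty(-\infty,0)$, these ratios form a convex cone in $C[-\infty,\infty]$. We claim that the cone contains a strictly positive function.

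Suppose it does not. By the Hahn-Banach and Riesz theorems, some nonzero finite positive measure on $[-\infty,\infty]$ has nonpositive integral against every element of the cone. Separate its atoms at $0$ and $\pm\infty$. We obtain $q_0,q_1,q_2\ge0$ and a measure $\Pi_1$ on $\mathbb R\setminus\{0\}$, not all zero, such that $\int\omega_\lambda\,d\Pi_1<\infty$ and
$$q_0S_\lambda''(0)+\int S_\lambda\,d\Pi_1+q_1(d_1(0)-v)+q_2(d_2(0)+v)\le0. \tag{23}$$

Define $\Pi_2$ as in (3), put $\chi(s)=(1-e^{-\lambda s})/\lambda$, and let
$$\mathcal M_ig=q_0(g''+\lambda g')+\int\big(g(\cdot+s)-g-\chi(s)g'\big)\,\Pi_i(ds)-q_ig+\frac{q_j-q_i}{\lambda}g'.$$
Taking $\varphi_j=0$ in (23) gives
$$0\le\mathcal M_id_i(0)=\int_0^\infty\varphi_i(-t)\,\mathcal M_ik_i(t)\,dt.$$
Hence $\mathcal M_ik_i\ge0$ a.e. on $(0,\infty)$.

*Step 2: The jump measures are finite.* Since $k_i(0)>0$, the restriction of $k_i$ to $[0,\infty)$ has a nonnegative extension $\bar k_i\in C_b^2(\mathbb R)$. For a.e. $t>0$,
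$$\int_{s<-t}\bar k_i(t+s)\,\Pi_i(ds)=\mathcal M_i\bar k_i(t)-\mathcal M_ik_i(t)\le\|\mathcal M_i\bar k_i\|_\infty<\infty .$$
Let $t\downarrow0$. By Fatou's lemma, each $\Pi_i$ is finite on a left neighbourhood of $0$. By (3) and the integrability of $\omega_\lambda$, both measures are finite.

Put $\theta_i=q_i+|\Pi_i|$. Since $\int\chi\,d\Pi_i=(|\Pi_i|-|\Pi_j|)/\lambda$, we have
$$\mathcal M_ig=q_0g''+b_ig'-\theta_ig+\int g(\cdot+s)\,\Pi_i(ds),\qquad b_i=q_0\lambda+\frac{\theta_j-\theta_i}{\lambda}.$$

*Step 3: A contradiction.* If $q_0>0$, then $(\mathcal M_1/q_0,\mathcal M_2/q_0)$ is a $\lambda$-dual pair and $\lambda$ is admissible, contrary to the hypothesis.

If $q_0=0$, then $b_1+b_2=0$. Integrating $\mathcal M_ik_i\ge0$ over $(0,\infty)$ gives
$$b_ik_i(0)+q_i+\int_{s>0}\Big(\int_0^sk_i\Big)\Pi_i(ds)\le0,\qquad i=1,2.$$
It follows that $b_i=q_i=\Pi_i((0,\infty))=0$ for both $i$. By (3), the separating measure is then zero, which is again a contradiction. The claim follows.

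*Step 4: Perturbation.* Take $\varphi_1,\varphi_2$ as in Step 1 with $\min S_\lambda/\omega_\lambda>0$. Subtract from each a small multiple of a test function whose only maximizer is $0$. Then $0$ is the only minimizer of $\varphi_i$, and the minimum of the ratio stays positive. Rescale so that $|\varphi_i|\le1/2$.

For these fixed functions, $S_\lambda/\omega_\lambda$ depends continuously on $\lambda>0$ in the sup norm. On $|s|\le1$, this follows from the continuity of $S_\lambda$ in $C^2$. On $|s|\ge1$, it follows from
$$\frac{S_\lambda(s)}{\omega_\lambda(s)}=\frac{d_1(0)-d_1(s)-v}{1+e^{-\lambda s}}+\frac{d_2(0)-d_2(-s)+v}{1+e^{\lambda s}}.$$
Any $\lambda'<\lambda$ close enough to $\lambda$ therefore has the required property. $\square$

### A.2. Existence and uniqueness of the flow

**Proof of Proposition 2.1.** The Gibbs measures with potentials $\beta g$ and $\beta\tilde g$ differ by at most $2\beta\|g-\tilde g\|_\infty$ in norm. So $R$ is Lipschitz by Assumption 3. Write (1) as
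$$z^i_t=\int_{-\infty}^0k_i(t-s)u^i_s\,ds+\int_0^tk_i(t-s)R^i(z_s)\,ds .$$
The right-hand side maps continuous paths of pairs of probability densities to such paths. Since the $k_i$ are bounded, it is a contraction for the complete metric $\sup_te^{-Kt}\|z_t-z'_t\|$ when $K$ is large. Every solution is continuous, being the convolution of an integrable function with a bounded one. This proves existence and uniqueness.

Differentiation gives $\dot z^i_t=k_i(0)u^i_t+\int_0^\infty k_i'(r)u^i_{t-r}\,dr$, which is continuous for $t\ge0$. Since $\int_0^\infty k_i'=-k_i(0)$, this is (2). $\square$
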